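\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square,numbers]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Off}{\texttt{Off}}
\newcommand{\Offp}{\texttt{Off}$^{+}$}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Online Task Assignment with Controllable Processing Time:\\ A Short Analysis and a Corrected Linear Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Online Machine and Level Assignment (OMLA) algorithm of Wu, Bao and Ge. It follows a linear program (LP) to assign tasks, which arrive from known independent distributions, to reusable machines that may reject them at a penalty. Its stated competitive ratios are $1/2$ for unlimited rejection budgets and $\Delta/(3\Delta-1)$ for budgets of at most $\Delta$. We give one short argument for both ratios: on each machine, OMLA does at least as well as a rule that keeps a fixed fraction of every LP assignment. The ratio $1/2$ holds for OMLA as published. The ratio $\Delta/(3\Delta-1)$ holds for arbitrary integer penalties once one family of valid constraints is added to the LP. Some correction is necessary, because the second claim is false as published. With the original LP and finite budgets, the worst-case ratio is exactly $1/(\theta+2)$, where $\theta\geq1$ is the largest penalty.
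\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the online task assignment problem with controllable processing time, introduced by Wu, Bao and Ge~\cite{WBG}. Tasks appear one at a time, and each must be given to a compatible machine or dropped at once. The system also selects a processing level, which trades reward against the time for which the machine is tied up. Such choices arise in edge computing, in ride-sharing with toll roads, and in translation services. The model combines four ingredients.

\noindent\textbf{A. Known distributions:} arrivals are independent, and their distributions are known but may change over time.\\
\textbf{B. Reuse:} a machine can work again after a random delay.\\
\textbf{C. Levels:} the reward and the delay distribution depend on the selected level.\\
\textbf{D. Rejections:} a machine may refuse an assignment. It then pays a level-dependent integer penalty, and it leaves when its budget is spent.

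The main result of~\cite{WBG} states that the OMLA algorithm is $1/2$-competitive with unlimited budgets and $\Delta/(3\Delta-1)$-competitive with budgets of at most $\Delta$. The proof passes to an aggregated instance, compares its values at different budgets, and constructs dual solutions for two auxiliary LPs.

Our main contribution is a proof that needs none of these steps. We also find that the second claim cannot be proved as stated, and we correct it. The results are as follows.
\begin{enumerate}
\item With unlimited budgets, OMLA as published is $1/2$-competitive (Theorem~\ref{thm:unlimited}).
\item With budgets of at most $\Delta$, OMLA is $\Delta/(3\Delta-1)$-competitive if its LP includes one additional valid constraint for each machine and time (Theorem~\ref{thm:limited}). The model, the benchmark and the rest of the algorithm are unchanged.
\item With the original LP, largest budget $\Delta<\infty$ and largest penalty $\theta\geq1$, the worst-case ratio of OMLA is exactly $1/(\theta+2)$ (Theorem~\ref{thm:original}). This is less than $\Delta/(3\Delta-1)$ for all such $\Delta$ and $\theta$.
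\end{enumerate}

The idea is the following. OMLA samples a proposal from the LP solution, and a dynamic program for the proposed machine decides whether to keep it. This program is optimal, so any other way of keeping proposals gives a lower bound. We keep each proposal with overall probability $\gamma$, which is possible as long as the machine is available with probability at least $\gamma$. By Markov's inequality it is unavailable with probability at most $\gamma\lambda$, where $\lambda$ bounds the LP's occupancy plus the fraction of the budget that the LP has spent. Hence $\gamma=1/(1+\lambda)$ works. The two ratios are the cases $\lambda=1$ and $\lambda=2-1/\Delta$.

\section{Related Work}\label{sec:related}

The first line of related work is \textit{LP Sampling with Dynamic Programming}. Alaei, Hajiaghayi and Liaghat~\cite{AHL} used this design for matching under known distributions. Feng, Niazadeh and Saberi~\cite{FNS} obtained the ratio $1/2$ with it for reusable resources, using a factor-revealing LP and its dual. Sumita et al.~\cite{Sumita} treated reusable agents with a bounded number of rejections and first stated the ratio $\Delta/(3\Delta-1)$. Their analysis also uses a factor-revealing LP, and~\cite{WBG} extends it to several levels and unequal penalties. These two papers are the closest to ours. The LP and the algorithm of Section~\ref{sec:model} come from~\cite{WBG}, apart from constraint~\eqref{eq:new}. Our counterexample also applies to the LP of~\cite{Sumita} (Appendix~\ref{app:hard}).

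The second line is \textit{Attenuation}, in which an algorithm discards opportunities at random so that each survives with a prescribed probability. It appears in Alaei's magician problem~\cite{Alaei} and in Ma's work on stochastic knapsack~\cite{Ma}. Dickerson et al.~\cite{DSSX} applied it to reusable resources without rejections. They obtained the ratio $1/2-\epsilon$ by estimating availability probabilities through simulation. Our reference rule is their rule with exact probabilities. We use it only in the analysis, so nothing has to be estimated. Capping each penalty at the budget and applying Markov's inequality follows the treatment of item sizes by Dean, Goemans and Vondr\'ak~\cite{DGV}. The general link between selection guarantees of this kind and reward guarantees against an LP is described by Lee and Singla~\cite{LS}. These tools are not new. What we add is their use to analyze OMLA with rejection budgets, the corrected LP, and the exact ratio for the original LP. Our proofs do not rely on any of the cited results.

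\section{Model}\label{sec:model}

Let $G=(U,V;E)$ be a bipartite graph of machines and task types, and let $E_u$ and $E_v$ be the sets of edges at $u\in U$ and $v\in V$. The levels are $\mathcal{L}=\{1,\dots,L\}$ and the times are $[T]=\{1,\dots,T\}$. At most one task arrives at time $t$. It is $v$ with probability $p_{v,t}$, independently of the other times.

An algorithm either discards $v$ or assigns it along an edge $e=(u,v)$, at a level $l$, to an available machine $u$. With probability $q_e$ the machine accepts. It then earns $r_{e,l}\geq0$ and is \emph{busy} at times $t+1,\dots,t+d_l-1$, where the delay $d_l$ is a positive integer drawn from a known distribution $D_l$. Otherwise the machine rejects, and its remaining budget falls by an integer $\theta_l\geq0$. The initial budget $\Delta_u$ is a positive integer or $\infty$, and $u$ is \emph{removed} for good when its remaining budget is zero or negative. A machine is \emph{available} if it is neither busy nor removed. Responses and delays are drawn afresh, independently of everything else, after the assignment is made. We put $\theta=\max_l\theta_l$ and $\Delta=\max_u\Delta_u$.

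In~\cite{WBG}, rewards and expected delays increase with the level. Our guarantees do not need this assumption, and our examples satisfy it.

\subsection{Offline Optimal Value and Competitive Ratio}

An offline algorithm sees the whole arrival sequence $I$ at the start, but it cannot foresee responses or delays. Let $\OPT(I)$ be the largest expected reward of such an algorithm. An online algorithm is \emph{$\alpha$-competitive} if its expected reward is at least $\alpha\,\E[\OPT(I)]$ on every instance.

\subsection{Linear Programming}

For a fixed machine $u$, the symbol $\sum_{e,l}$ denotes a sum over $e\in E_u$ and $l\in\mathcal{L}$. Define the scaled penalty $c_{u,l}=\min\{\theta_l/\Delta_u,1\}$, which is $0$ if $\Delta_u=\infty$. Let $Z_{u,t}$ be the sum of the scaled penalties of the rejections by $u$ before time $t$. Then $u$ has been removed before $t$ if and only if $Z_{u,t}\geq1$. For a vector $\x=(x_{e,l,t})$, define the linear forms
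\begin{align*}
W_u(\x)&=\sum_{t\in[T]}\sum_{e,l}x_{e,l,t}\,q_e\,r_{e,l},\\
B_{u,t}(\x)&=\sum_{s<t}\sum_{e,l}x_{e,l,s}\,q_e\Pr\{d_l>t-s\},\\
P_{u,t}(\x)&=\sum_{s<t}\sum_{e,l}x_{e,l,s}\,(1-q_e)\,c_{u,l}.
\end{align*}
Consider any algorithm, online or offline, and let $y_{e,l,t}$ be the probability that it makes the assignment $(e,l)$ at time $t$. Responses and delays are drawn afresh, and at most one task keeps $u$ busy at a time. Linearity of expectation therefore gives
\begin{equation}\label{eq:account}
\E[\text{reward of }u]=W_u(\y),\qquad
\Pr\{u\text{ is busy at }t\}=B_{u,t}(\y),\qquad
\E[Z_{u,t}]=P_{u,t}(\y).
\end{equation}

The program \Off{} of~\cite{WBG} maximizes $\sum_uW_u(\x)$ over $\x\geq0$ subject to
\begin{align}
&B_{u,t}(\x)+\sum_{e,l}q_ex_{e,l,t}\leq1 &&(u\in U,\ t\in[T]),\label{eq:occ}\\
&\sum_{t\in[T]}\sum_{e,l}x_{e,l,t}\big[\theta q_e\Pr\{d_l>T-t\}+(1-q_e)\theta_l\big]\leq\Delta_u+\theta-1 &&(u\in U,\ \Delta_u<\infty),\label{eq:old}\\
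&\sum_{e\in E_v}\sum_{l\in\mathcal{L}}x_{e,l,t}\leq p_{v,t} &&(v\in V,\ t\in[T]).\label{eq:arr}
\end{align}
The two further families of constraints listed in~\cite{WBG} follow from~\eqref{eq:arr} and $\x\geq0$. The corrected program \Offp{} consists of \Off{} together with
\begin{equation}\label{eq:new}
B_{u,t}(\x)+P_{u,t}(\x)\leq2-\frac1{\Delta_u}\qquad(u\in U,\ \Delta_u<\infty,\ t\in[T]).
\end{equation}
This adds at most $|U|T$ constraints and no variables.

\begin{lemma}[LP Upper Bound]\label{lem:lp}
The optimal values of \Off{} and \Offp{} are both at least $\E[\OPT(I)]$.
\end{lemma}

The proofs of Lemmas~\ref{lem:lp}--\ref{lem:ref} and Theorems~\ref{thm:unlimited}--\ref{thm:limited} are in Appendix~\ref{app:proofs}.

\subsection{Online Machine and Level Assignment (OMLA) Algorithm}

Let $\x\geq0$ satisfy~\eqref{eq:arr}. OMLA first computes \emph{activation values} $Q$ and \emph{baseline values} $R$, working backward in time. Set $R^\delta_{u,t}=0$ if $\delta\leq0$ or $t>T$. For $\delta>0$, $t\in[T]$ and $e\in E_u$, set
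\begin{align}
Q^\delta_{e,l,t}&=q_e\big(r_{e,l}+\E[R^\delta_{u,t+d_l}]\big)+(1-q_e)R^{\delta-\theta_l}_{u,t+1},\label{eq:Q}\\
R^\delta_{u,t}&=\sum_{e,l}x_{e,l,t}\max\{Q^\delta_{e,l,t},R^\delta_{u,t+1}\}+\Big(1-\sum_{e,l}x_{e,l,t}\Big)R^\delta_{u,t+1},\label{eq:R}
\end{align}
where $\infty-\theta_l=\infty$. It then runs Algorithm~\ref{alg:omla}. By \emph{OMLA with \Off{}} or \emph{OMLA with \Offp{}} we mean that $\x$ is an arbitrary optimal solution $\x^*$ of that program. The published algorithm is OMLA with \Off{}.

\begin{algorithm}[ht]
\caption{OMLA~\cite{WBG}, guided by $\x$}\label{alg:omla}
\begin{algorithmic}[1]
\For{each time $t$ at which a task $v$ arrives}
\State draw at most one \emph{proposal} $(e,l)$, $e=(u,v)$, each with probability $x_{e,l,t}/p_{v,t}$
\If{a proposal is drawn, $u$ is available with remaining budget $\delta$, and $Q^\delta_{e,l,t}\geq R^\delta_{u,t+1}$}
\State assign $v$ to $u$ at level $l$
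\Else
\State discard $v$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Competitive Ratio Analysis}\label{sec:analysis}

The analysis treats one machine at a time. Lemma~\ref{lem:dp} shows that OMLA handles the proposals to a machine optimally. Lemma~\ref{lem:ref} gives a simple way of handling them whose reward is known exactly. Both ratios then follow from Lemma~\ref{lem:lp}.

\subsection{Reference Rule}

Fix a machine $u$ and a vector $\x\geq0$ satisfying~\eqref{eq:arr}. At time $t$, the machine receives the proposal $(e,l)$ with probability $x_{e,l,t}$, independently of the past. A \emph{rule} for $u$ is a family of numbers $a^\delta_{e,l,t}\in[0,1]$. If $(e,l)$ is proposed at time $t$ and $u$ is available with budget $\delta$, the rule makes the assignment with probability $a^\delta_{e,l,t}$. OMLA is the rule in which this number is $1$ if $Q^\delta_{e,l,t}\geq R^\delta_{u,t+1}$ and $0$ otherwise.

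\begin{lemma}[OMLA Bounds Every Rule]\label{lem:dp}
The expected reward of $u$ under OMLA is $R^{\Delta_u}_{u,1}$, and no rule gives $u$ a larger expected reward.
\end{lemma}

\begin{lemma}[Reward of the Reference Rule]\label{lem:ref}
If $B_{u,t}(\x)+P_{u,t}(\x)\leq\lambda$ for all $t\in[T]$, then some rule gives $u$ the expected reward $W_u(\x)/(1+\lambda)$.
\end{lemma}

The levels play no special role in either lemma. This explains why the ratios below do not depend on $L$.

\subsection{Unlimited Rejection Case}

Here $P_{u,t}=0$, and~\eqref{eq:occ} allows us to take $\lambda=1$.

\begin{theorem}[Unlimited Budgets]\label{thm:unlimited}
If $\Delta_u=\infty$ for all $u$, then OMLA with \Off{} is $1/2$-competitive.
\end{theorem}

\subsection{Limited Rejection Case}

Here~\eqref{eq:new} allows us to take $\lambda=2-1/\Delta$.

\begin{theorem}[Limited Budgets, Corrected LP]\label{thm:limited}
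If $\Delta=\max_u\Delta_u$ is finite, then OMLA with \Offp{} is $\Delta/(3\Delta-1)$-competitive, for any number of levels and any nonnegative integer penalties.
\end{theorem}

\section{Evaluation of the Original Linear Program}\label{sec:eval}

Theorem~2 of~\cite{WBG} asserts the conclusion of Theorem~\ref{thm:limited} for OMLA with \Off{}. The next result, proved in Appendix~\ref{app:hard}, shows that this assertion is false and gives the true ratio.

\begin{theorem}[Limited Budgets, Original LP]\label{thm:original}
Fix positive integers $\Delta$ and $\theta$. On the class of instances with largest budget $\Delta$ and largest penalty $\theta$, OMLA with \Off{} is $1/(\theta+2)$-competitive. It is not $\alpha$-competitive for any $\alpha>1/(\theta+2)$, however it chooses among the optimal solutions of \Off{}.
\end{theorem}

The discrepancy arises in the proof of Lemma~6 of~\cite{WBG}. That proof deduces inequality~\eqref{eq:new}, with uncapped penalties, from~\eqref{eq:occ} and~\eqref{eq:old}. However, \eqref{eq:old} charges only for tasks that run past the horizon $T$, whereas~\eqref{eq:new} concerns tasks running at time $t$. Moreover, \eqref{eq:old} allows an overdraft of $\theta-1$ even to a machine that only uses levels with small penalties.

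Lemma~5 of~\cite{WBG}, which compares baseline values at different budgets, also fails when the penalties are unequal (Appendix~\ref{app:hard}). So adding~\eqref{eq:new} does not by itself repair the original proof. Our argument makes no such comparison.

\section{Conclusion}

We analyzed OMLA by comparing it with an attenuated rule on each machine. The same two lemmas give the ratio $1/2$ for unlimited budgets and, with the corrected LP, the ratio $\Delta/(3\Delta-1)$ for budgets of at most $\Delta$. With the original LP and finite budgets they give $1/(\theta+2)$ for $\theta\geq1$, and this is tight. We do not determine the best ratio that an online algorithm can achieve for $2\leq\Delta<\infty$.

\appendix

\section{Hardness Analysis}\label{app:hard}

This appendix concerns the original LP. It is not needed for Theorems~\ref{thm:unlimited} and~\ref{thm:limited}.

\begin{proof}[Proof of Theorem~\ref{thm:original}]
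\textbf{1) The guarantee.} By~\eqref{eq:occ} we have $B_{u,t}(\x^*)\leq1$. By~\eqref{eq:old} we have $P_{u,t}(\x^*)\leq(\Delta_u+\theta-1)/\Delta_u\leq\theta$. Lemmas~\ref{lem:lp}--\ref{lem:ref} with $\lambda=\theta+1$ give the ratio $1/(\theta+2)$.

\textbf{2) The instance.} Fix $\epsilon\in(0,1)$ and let $T=2\theta+4$. There are two levels, with fixed delays $d_1=2$, $d_2=3$ and penalties $\theta_1=1$, $\theta_2=\theta$. There are $\theta+2$ tasks, and each can arrive at only one time:
\begin{center}
\begin{tabular}{lcccc}
\toprule
task & time & arrival probability $p_i$ & acceptance probability $q_i$ & weight $w_i$\\
\midrule
$v_i$ $(1\leq i\leq\theta)$ & $2i-1$ & $1$ & $\epsilon$ & $1/\epsilon$\\
$v_{\theta+1}$ & $2\theta+1$ & $1-\epsilon$ & $1$ & $1$\\
$v_{\theta+2}$ & $2\theta+2$ & $\epsilon$ & $1$ & $1/\epsilon$\\
\bottomrule
\end{tabular}
\end{center}
A shared machine $u_0$ with budget $1$ is adjacent to every task. Each $v_i$ also has a private machine $u_i$ with budget $\Delta$, adjacent only to $v_i$. Both machines accept $v_i$ with probability $q_i$. On $u_0$, task $v_i$ pays $(1-\epsilon^2)w_i$ at level~1 and $w_i$ at level~2. On $u_i$, it pays $1-\epsilon$ times these amounts.

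Let $S=\sum_ip_iq_iw_i=\theta+2-\epsilon$. Giving each task to its private machine at level~2 shows that
\[
\E[\OPT(I)]\geq(1-\epsilon)S.
\]

\textbf{3) The LP almost ignores the private machines.} Put the full mass $p_i$ of every task on $u_0$ at level~1. This satisfies~\eqref{eq:arr}. It satisfies~\eqref{eq:occ}, because the only overlap is between the last two tasks, at time $2\theta+2$, where the left side is $(1-\epsilon)+\epsilon=1$. All the terms $\Pr\{d_1>T-t\}$ that carry mass are zero, so~\eqref{eq:old} reads $\theta(1-\epsilon)\leq\theta$ and holds as well. The value of this solution is $(1-\epsilon^2)S$.

Let $\x^*$ be any optimal solution of \Off{}. Let $m_i$ be its total mass on the edge $(u_i,v_i)$, and let $S'=\sum_im_iq_iw_i$. By~\eqref{eq:arr}, the value of $\x^*$ is at most $(S-S')+(1-\epsilon)S'=S-\epsilon S'$. It is also at least $(1-\epsilon^2)S$, so $S'\leq\epsilon S$. OMLA makes only proposed assignments, so its expected reward on the private machines is at most $\epsilon S$.

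\textbf{4) The shared machine earns little.} Write $R_t=R^1_{u_0,t}$. We have $R_t=0$ for $t>2\theta+2$, and $R_{2\theta+2}\leq\epsilon\cdot(1/\epsilon)=1$. Both delays are at least $2$, so the activation values of $v_{\theta+1}$ at time $2\theta+1$ are at most $1$. Hence $R_{2\theta+1}\leq1$.

Now let $t\leq2\theta$, and suppose that $R_s\leq1/(1-\epsilon)$ for all $s>t$. Any rejection removes $u_0$. So by~\eqref{eq:Q}, a task that can arrive at $t$ has activation values at most
\[
\epsilon\Big(\frac1\epsilon+\frac1{1-\epsilon}\Big)=\frac1{1-\epsilon}.
\]
By~\eqref{eq:R}, $R_t\leq1/(1-\epsilon)$. Induction and Lemma~\ref{lem:dp} show that $u_0$ earns at most $1/(1-\epsilon)$ in expectation.

\textbf{5) The ratio.} The expected reward of OMLA divided by $\E[\OPT(I)]$ is therefore at most
\[
\frac{1/(1-\epsilon)+\epsilon S}{(1-\epsilon)S},
\]
which tends to $1/(\theta+2)$ as $\epsilon\to0$.
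\end{proof}

\paragraph{A single level.}
Take $\theta=1$ and delete level~2. This gives an instance of the model of~\cite{Sumita} with unit task capacities, where their LP is \Off{} and their algorithm is OMLA. Steps 3 and 4 are unchanged, and $\E[\OPT(I)]\geq(1-\epsilon)(1-\epsilon^2)S$. The upper bound on the ratio tends to $1/3<\Delta/(3\Delta-1)$, so that LP needs a correction too.

\paragraph{Comparing different budgets.}
Lemma~5 of~\cite{WBG} concerns an aggregated instance, which is the original instance when $G$ has a single edge. In that case it asserts that $R^{\delta-\theta_l}_{u,t}\geq\frac{\delta-\theta_l}{\delta}R^\delta_{u,t}$ for every level $l$. Take $T=5$, $\Delta_u=3$ and $q_e=1/4$, and let the task arrive exactly at times $1$ and $3$. Let (reward, delay, penalty) be $(1,1,1)$ at level~1 and $(4,2,2)$ at level~2. The unique optimum of both \Off{} and \Offp{} uses level~2 with mass $1$ at both times. Then $R^3_{u,1}=2$, while $R^2_{u,1}=5/4<\frac23\cdot2$. So the assertion fails for $\delta=3$ and $l=1$.

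\section{Proof of Lemmas and Theorems}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:lp}}

Draw $I$ and run an optimal offline algorithm for it. Let $\y$ be the resulting vector of assignment probabilities, taken over $I$ as well. By~\eqref{eq:account}, $\sum_uW_u(\y)=\E[\OPT(I)]$. It suffices to show that $\y$ is feasible for \Offp{}.

Constraint~\eqref{eq:arr} holds because a task is assigned at most once, and only if it arrives. Constraint~\eqref{eq:occ} holds because the events ``$u$ is busy at $t$'' and ``$u$ accepts a task at $t$'' are disjoint.

For~\eqref{eq:new}, let $\Delta_u<\infty$. We claim that in every outcome
\[
\mathbf{1}\{u\text{ is busy at }t\}+Z_{u,t}\leq2-1/\Delta_u.
\]
Until $u$ is removed, $Z_{u,t}$ is a multiple of $1/\Delta_u$ that is less than $1$, so it is at most $1-1/\Delta_u$. This proves the claim if $u$ has not been removed before $t$. If it has, then it is not busy, and its last rejection added at most $1$ to a sum of at most $1-1/\Delta_u$. The claim follows, and its expectation is~\eqref{eq:new} by~\eqref{eq:account}.

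Finally, the left side of~\eqref{eq:old} is $\E[K+\theta N]$. Here $K$ is the total unscaled penalty of $u$, and $N\in\{0,1\}$ counts the tasks that $u$ accepts at a time $t$ with $t+d_l>T$. If $N=1$, then $u$ is never removed and $K\leq\Delta_u-1$. If $N=0$, then $K\leq\Delta_u-1+\theta$. In both cases $K+\theta N\leq\Delta_u+\theta-1$. \qed

\subsection{Proof of Lemma~\ref{lem:dp}}

Fix a rule. Let $\tilde R^\delta_{u,t}$ be the expected reward of $u$ from time $t$ on, given that it is available at $t$ with budget $\delta$. Set it to $0$ if $\delta\leq0$ or $t>T$, and define $\tilde Q$ from $\tilde R$ by~\eqref{eq:Q}. Conditioning on what happens at time $t$ gives
\[
\tilde R^\delta_{u,t}=\sum_{e,l}x_{e,l,t}\Big[a^\delta_{e,l,t}\tilde Q^\delta_{e,l,t}+(1-a^\delta_{e,l,t})\tilde R^\delta_{u,t+1}\Big]+\Big(1-\sum_{e,l}x_{e,l,t}\Big)\tilde R^\delta_{u,t+1}.
\]
All coefficients are nonnegative, since $\sum_{e,l}x_{e,l,t}\leq\sum_vp_{v,t}\leq1$. Suppose that $\tilde R\leq R$ for all budgets at all times after $t$. Then $\tilde Q\leq Q$ at time $t$, so each bracket is at most the corresponding maximum in~\eqref{eq:R}. Backward induction gives $\tilde R\leq R$. OMLA always selects the larger term, so for its rule the same induction gives $\tilde R=R$. \qed

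\subsection{Proof of Lemma~\ref{lem:ref}}

Let $\gamma=1/(1+\lambda)$. We build the rule forward in time, so that it makes each assignment $(e,l)$ at each time $t$ with probability exactly $\gamma x_{e,l,t}$.

Suppose this has been done for all times before $t$. These times determine the probability $A_t$ that $u$ is available at $t$. By~\eqref{eq:account} and Markov's inequality,
\[
1-A_t\ \leq\ \Pr\{u\text{ is busy at }t\}+\Pr\{Z_{u,t}\geq1\}\ \leq\ \gamma B_{u,t}(\x)+\gamma P_{u,t}(\x)\ \leq\ \gamma\lambda\ =\ 1-\gamma.
\]
Thus $A_t\geq\gamma$, and we may set $a^\delta_{e,l,t}=\gamma/A_t$ for all $\delta$, $e$ and $l$. The proposal at $t$ is independent of the past, so the assignment $(e,l)$ is made with probability $A_t\cdot x_{e,l,t}\cdot\gamma/A_t=\gamma x_{e,l,t}$. This completes the construction. By~\eqref{eq:account}, the rule earns $\gamma W_u(\x)$. \qed

\subsection{Proof of Theorems~\ref{thm:unlimited} and~\ref{thm:limited}}

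In Theorem~\ref{thm:unlimited}, $P_{u,t}(\x^*)=0$, and $B_{u,t}(\x^*)\leq1$ by~\eqref{eq:occ}. Take $\lambda=1$. In Theorem~\ref{thm:limited}, constraint~\eqref{eq:new} gives $B_{u,t}(\x^*)+P_{u,t}(\x^*)\leq2-1/\Delta_u\leq2-1/\Delta$. Take $\lambda=2-1/\Delta$. In either case, Lemmas~\ref{lem:dp}, \ref{lem:ref} and~\ref{lem:lp} show that the expected reward of OMLA is
\[
\sum_{u\in U}R^{\Delta_u}_{u,1}\ \geq\ \frac1{1+\lambda}\sum_{u\in U}W_u(\x^*)\ \geq\ \frac{\E[\OPT(I)]}{1+\lambda}.
\]
The factor $1/(1+\lambda)$ equals $1/2$ in the first case and $\Delta/(3\Delta-1)$ in the second. \qed

\end{document}
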